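# A Short Proof of Neustadt's Necessary Conditions for Minimum-Fuel Space Trajectories

Claude

*Autonomous unpublished manuscript*

**Introduction:** A rocket in a gravitational field is to be steered from a given state to a moving target with as little fuel as possible. When the thrust is unlimited, a thrust program is represented by a function of bounded variation, whose jumps are the impulses and whose total variation measures the fuel. The main theorem of Neustadt [1, theorem 1] associates with a nonzero optimal program a solution of the adjoint equation, the primer vector of Lawden [2], which governs the times and directions of thrust and satisfies transversality conditions. We give a short, self-contained proof of this theorem.

Our standing assumptions are those of [1]. The field is bounded and has bounded continuous first derivatives, the target is a smooth manifold depending on the time, and neither the thrust nor the path is constrained. The further hypothesis of [1, theorem 1], that the impulses do not accumulate at the terminal time, will not be needed.

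The difficulty in such a theorem is to pass from a variation that meets the target to first order to one that meets it exactly. We do this by prescribing the varied *path* and computing the thrust from it. Adding a linear function of time to the path removes the error in terminal position, and one final impulse removes the error in terminal velocity. Both corrections are explicit, and their cost is negligible to first order. An optimal program therefore also solves a linear minimum-norm problem, and the Hahn–Banach theorem in six dimensions supplies the primer vector, already normalized.

Sections 2 and 3 set up the problem and its linearization. The construction just described occupies section 4, and the theorem is deduced in section 5. Section 6 obtains the fixed terminal time result [1, theorem 2] from the same argument. Section 7 gives an example with accumulating impulses.

The proof in [1] places a simplex inside a convex set of variations in seven dimensions. It shows that the endpoint of a seven-parameter family of trajectories is continuously differentiable, and reaches the target by the implicit function theorem. It then separates two convex sets, excludes a vanishing cost multiplier, and quotes [3] for the structure of the impulses.

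A second route, due to Rishel [4], changes the independent variable and invokes the Pontryagin maximum principle. A modern free-time version, which also places no restriction on accumulating impulses, is [5, theorem 3.1]. The recent derivation in [6], for fixed time and endpoints, likewise quotes an impulsive maximum principle. On this route the difficulty lies inside the principle quoted, whose simplified proofs [7, 8] still need packets of needle variations and a nonlinear multiplier rule. The proof below uses no maximum principle, multiplier rule, or theorem on differentiable dependence on parameters. It solves no nonlinear equation to reach the target, and it has no abnormal case to exclude.

Several ingredients are borrowed. The formulation, the adjoint identity, and the way of shortening or prolonging a program come from [1], and our lemma 2 is an analytic counterpart of lemma 4 there. Minimum-norm duality for linear systems is classical [3, 9]. Lion and Handelsman [10] compare trajectories having finitely many impulses by readjusting the first and last impulse; their comparison arcs are coasting arcs, which are determined by boundary value problems. Computing the control from the path is the simplest case of differential flatness [11]. Repairing a constraint at a cost proportional to its violation is the idea behind exact penalties (see [12], where exactness is assumed). What is offered here is the construction of section 4 and the short proof to which it leads.

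**2. Problem formulation:** Let $E_m$ be Euclidean $m$-space, with norm $\|\cdot\|$. For a function $u$ with values in $E_3$, put

$$V_{[a,b]}(u)=\sup\sum_i\|u(s_i)-u(s_{i-1})\|,$$

where the supremum is over the finite partitions of $[a,b]$. We write $V(u)$ when the interval is the whole domain of $u$; this is the quantity STV $u$ of [1]. For continuous $\psi$, the Riemann–Stieltjes integral satisfies

$$\int_a^b\psi\cdot du\le \max_{[a,b]}\|\psi\|\;V_{[a,b]}(u). \tag{2.1}$$

Both the integral and the variation are additive over adjacent intervals.

For $\tau>0$, let $\mathcal B(\tau)$ be the linear space of functions $u:[0,\tau]\to E_3$ that vanish at $0$, are right-continuous on $(0,\tau)$, and have $V(u)<\infty$. Then $V$ is a norm on $\mathcal B(\tau)$.

The field $G:E_3\times E_1\to E_3$ is bounded and has bounded continuous first partial derivatives. An initial position $r_0$ and velocity $v_0$ are given. The motion produced by a program $u$ is the unique continuous solution of

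$$z(t)=v_0+\int_0^tG(\rho(s),s)\,ds,\qquad \rho(t)=r_0+\int_0^t[z(s)+u(s)]\,ds. \tag{2.2}$$

Here $\rho$ is the position and $z+u$ is the velocity.

The target at time $t$ is

$$H(t)=\{(x,y)\in E_3\times E_3:\ h_i(x,y,t)=0,\ i=1,\dots,\nu\},\qquad \nu\le6 .$$

The $h_i$ are continuously differentiable, and their gradients $\nabla h_i$ with respect to $(x,y)$ are linearly independent on $H(t)$. Let $\mathcal H(\tau)$ be the set of $u\in\mathcal B(\tau)$ for which $(\rho(\tau),z(\tau)+u(\tau))\in H(\tau)$.

A program $\hat u\in\mathcal H(t_1)$, with $t_1>0$, solves the *variable terminal time problem* if

$$V(\hat u)\le V(u)\quad\text{for all }\tau>0\text{ and all }u\in\mathcal H(\tau). \tag{2.3}$$

It solves the *fixed terminal time problem* if this inequality holds for $\tau=t_1$. These are the two "extended" problems of [1].

Let $(\bar r,\bar v)$ be the terminal position and velocity produced by $\hat u$. Let $T_0$ be the orthogonal complement in $E_6$ of the vectors $\nabla h_i(\bar r,\bar v,t_1)$, so that $T=(\bar r,\bar v)+T_0$ is the tangent plane to $H(t_1)$. As in [1], the theorem is stated in terms of a local parametric representation of the target. This is a continuously differentiable map $\lambda=(\lambda_1,\lambda_2)$, defined near $(0,t_1)$ in $E_{6-\nu}\times E_1$, such that

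$$\lambda(\sigma,t)\in H(t),\qquad\lambda(0,t_1)=(\bar r,\bar v),\qquad \operatorname{range}\frac{\partial\lambda}{\partial\sigma}(0,t_1)=T_0. \tag{2.4}$$

For $\nu=6$ the variable $\sigma$ is absent. We abbreviate $\partial\lambda_k(0,t_1)/\partial t$ to $\lambda_k'$, and write

$$J=\hat u(t_1)-\hat u(t_1^-)$$

for the terminal impulse.

**3. Variational equations:** Fix $\hat u\in\mathcal H(t_1)$. To allow the terminal time to move, define for $u\in\mathcal B(t_1)$ and $\tau>0$

$$u^\circ(t)=\begin{cases}u(t),&0\le t<t_1,\\ u(t_1^-),&t\ge t_1,\end{cases}\qquad\qquad u^\tau(t)=\begin{cases}u^\circ(t),&0\le t<\tau,\\ u(t_1),&t=\tau.\end{cases}$$

Every partition sum for $u^\tau$ is a partition sum for $u$, or a limit of such sums. Hence

$$u^\tau\in\mathcal B(\tau),\qquad V(u^\tau)\le V(u). \tag{3.1}$$

Let $(\hat\rho,\hat z)$ solve (2.2) on $[0,t_1+1]$ with $u=\hat u^\circ$. On $[0,t_1]$ this is the motion produced by $\hat u$. The program $\hat u^\tau$ misses the target point $\lambda(\sigma,\tau)$ by

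$$m(\sigma,\tau)=\lambda(\sigma,\tau)-\bigl(\hat\rho(\tau),\ \hat z(\tau)+\hat u(t_1)\bigr), \tag{3.2}$$

and $m(0,t_1)=0$. Since $\hat u^\circ$ is continuous at $t_1$, both $\hat\rho$ and $\hat z$ are differentiable there. Thus $m$ is differentiable at the point $(0,t_1)$, and the range of its differential is the subspace

$$S=T_0+\operatorname{span}\{\zeta\},\qquad \zeta=\bigl(\lambda_1'-\bar v+J,\ \lambda_2'-G(\bar r,t_1)\bigr). \tag{3.3}$$

Let $\Lambda(t)=\partial G(\hat\rho(t),t)/\partial r$, and let $\Lambda^*$ denote its transpose. For $w\in\mathcal B(t_1)$, let $(\xi,\eta)$ be the solution on $[0,t_1+1]$ of the linear equations

$$\eta(t)=\int_0^t\Lambda\xi\,ds,\qquad \xi(t)=\int_0^t(\eta+w^\circ)\,ds. \tag{3.4}$$

Define a linear map $L:\mathcal B(t_1)\to E_6$ by

$$Lw=\bigl(\xi(t_1),\ \eta(t_1)+w(t_1)\bigr).$$

**Lemma 1.** *The map $L$ is onto. If $\ddot\psi=\Lambda^*\psi$ on $[0,t_1]$ and $p=(-\dot\psi(t_1),\psi(t_1))$, then*

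$$p\cdot Lw=\int_0^{t_1}\psi\cdot dw\qquad\text{for all }w\in\mathcal B(t_1). \tag{3.5}$$

*Proof.* Given $(x,y)\in E_6$, put $\xi(t)=tx/t_1$ and $\eta(t)=\int_0^t\Lambda\xi\,ds$ on $[0,t_1]$. Let $w(0)=0$, let $w=x/t_1-\eta$ on $(0,t_1)$, and let $w(t_1)=y-\eta(t_1)$. Then (3.4) holds on $[0,t_1]$, and $Lw=(x,y)$.

For arbitrary $w$, equations (3.4) give $\frac{d}{dt}(\psi\cdot\eta-\dot\psi\cdot\xi)=-\dot\psi\cdot w$ almost everywhere on $[0,t_1]$. Therefore

$$p\cdot Lw=\psi(t_1)\cdot w(t_1)-\int_0^{t_1}\dot\psi\cdot w\,dt,$$

and integration by parts yields (3.5). ∎

**4. A comparison lemma:** We now show that an optimal program is also optimal for the linearized problem.

**Lemma 2.** *Suppose that $\hat u$ solves the variable terminal time problem. If $w\in\mathcal B(t_1)$ and $Lw\in S$, then $V(\hat u+w)\ge V(\hat u)$.*

*Proof.* Choose $(\sigma,\alpha)$ that the differential of $m$ carries to $Lw$. For small $\epsilon\in(0,1)$, put $\tau=t_1+\epsilon\alpha$. Then $m(\epsilon\sigma,\tau)=\epsilon Lw+o(\epsilon)$. Since $\xi$ and $\eta$ are continuous, this can be written as

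$$\begin{aligned}\lambda_1(\epsilon\sigma,\tau)&=\hat\rho(\tau)+\epsilon\xi(\tau)+c,\\ \lambda_2(\epsilon\sigma,\tau)&=\hat z(\tau)+\epsilon\eta(\tau)+\hat u(t_1)+\epsilon w(t_1)+d,\end{aligned} \tag{4.1}$$

where the vectors $c$ and $d$ are $o(\epsilon)$. On $[0,\tau]$ define

$$\rho(t)=\hat\rho(t)+\epsilon\xi(t)+\frac t\tau\,c,\qquad z(t)=v_0+\int_0^tG(\rho(s),s)\,ds,\qquad e=\hat z+\epsilon\eta-z .$$

Let $j$ be the step function equal to $0$ at $0$, to $c/\tau$ on $(0,\tau)$, and to $d$ at $\tau$. Set

$$u=(\hat u+\epsilon w)^\tau+e+j\ \in\ \mathcal B(\tau).$$

On $(0,\tau)$ we have

$$z+u=(\hat z+\hat u^\circ)+\epsilon(\eta+w^\circ)+c/\tau,$$

whose integral from $0$ to $t$ is $\rho(t)-r_0$. So $(\rho,z)$ is exactly the motion produced by $u$. By (4.1), its terminal state $(\rho(\tau),z(\tau)+u(\tau))$ is $\lambda(\epsilon\sigma,\tau)$. Hence $u\in\mathcal H(\tau)$.

It remains to estimate the cost. First, $V(j)\le2\|c\|/\tau+\|d\|=o(\epsilon)$. Next, $\rho-\hat\rho=\epsilon\xi+o(\epsilon)$ uniformly, and $\partial G/\partial r$ is uniformly continuous on compact sets. Consequently

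$$\dot e(t)=G(\hat\rho(t),t)+\epsilon\Lambda(t)\xi(t)-G(\rho(t),t)=o(\epsilon)$$

uniformly on $[0,\tau]$, so that $V(e)=o(\epsilon)$. Now (2.3), (3.1), and the convexity of $V$ give

$$V(\hat u)\le V(u)\le V(\hat u+\epsilon w)+o(\epsilon)\le(1-\epsilon)V(\hat u)+\epsilon V(\hat u+w)+o(\epsilon).$$

Subtract $V(\hat u)$, divide by $\epsilon$, and let $\epsilon\to0$. ∎

**5. The necessary conditions:** The following is [1, theorem 1], without its hypothesis on the discontinuities of $\hat u$.

**Theorem 1.** *Under the assumptions of section 2, suppose that $\hat u\not\equiv0$ solves the variable terminal time problem, with terminal time $t_1$ and trajectory $\hat\rho$. Then some twice continuously differentiable $\psi:[0,t_1]\to E_3$ has the following properties.*

*(a) It satisfies*

$$\ddot\psi(t)=\Bigl(\frac{\partial G(\hat\rho(t),t)}{\partial r}\Bigr)^{*}\psi(t),\qquad 0\le t\le t_1, \tag{5.1}$$

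$$\max_{[0,t_1]}\|\psi\|=1, \tag{5.2}$$

$$\int_0^{t_1}\psi\cdot d\hat u=V(\hat u). \tag{5.3}$$

*(b) At the terminal time,*

$$\dot\psi(t_1)\cdot(x-\bar r)=\psi(t_1)\cdot(y-\bar v)\qquad\text{for all }(x,y)\in T. \tag{5.4}$$

*Equivalently, $(\dot\psi(t_1),-\psi(t_1))$ is a linear combination of the vectors $\nabla h_i(\bar r,\bar v,t_1)$. Moreover,*

$$-\psi(t_1)\cdot[G(\bar r,t_1)-\lambda_2']+\dot\psi(t_1)\cdot[\bar v-\lambda_1']=\dot\psi(t_1)\cdot J\ge0. \tag{5.5}$$

*(c) The program $\hat u$ is constant on each interval on which $\|\psi\|<1$. Let $K_s=\hat u(s)-\hat u(s^-)$ for $0<s\le t_1$, and let $K_0=\hat u(0^+)$. Whenever $K_s\ne0$,*

$$\|\psi(s)\|=1\quad\text{and}\quad K_s=\|K_s\|\,\psi(s). \tag{5.6}$$

*If $D=\{t:\|\psi(t)\|=1\}$ is finite, then $\hat u$ is a step function that can jump only at points of $D$.*

*Proof.* For $q\in E_6$, put

$$N(q)=\inf\{V(w):\ w\in\mathcal B(t_1),\ Lw-q\in S\}.$$

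Since $L$ is linear and onto and $S$ is a subspace, $N$ is a finite seminorm. It vanishes on $S$, and $N(Lw)\le V(w)$ for every $w$. If $Lw-L\hat u\in S$, lemma 2 applied to $w-\hat u$ gives $V(w)\ge V(\hat u)$. Thus $N(L\hat u)=V(\hat u)$.

The Hahn–Banach theorem says that a seminorm dominates a linear functional which agrees with it at any one prescribed point. So there is $p\in E_6$ with

$$p\cdot q\le N(q)\ \text{ for all }q,\qquad p\cdot L\hat u=V(\hat u).$$

In particular $p\cdot q\le 0$ on the subspace $S$, so $p$ is orthogonal to $S$. Let $\psi$ be the solution of (5.1) with $(-\dot\psi(t_1),\psi(t_1))=p$. By lemma 1,

$$\int_0^{t_1}\psi\cdot dw\le V(w)\quad\text{for all }w\in\mathcal B(t_1),\ \text{ with equality for }w=\hat u. \tag{5.7}$$

*Part (a).* The equality in (5.7) is (5.3). Given $s\in[0,t_1]$, take for $w$ the step function in $\mathcal B(t_1)$ whose only jump is $\psi(s)$, at time $s$. Then (5.7) reads $\|\psi(s)\|^2\le\|\psi(s)\|$, so $\|\psi\|\le1$. Since $V(\hat u)>0$, relations (5.3) and (2.1) force (5.2).

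*Part (c).* By (2.1) and (5.2), the quantity $V_{[a,b]}(\hat u)-\int_a^b\psi\cdot d\hat u$ is nonnegative. It is additive over adjacent intervals and vanishes for $[0,t_1]$. Hence

$$\int_a^b\psi\cdot d\hat u=V_{[a,b]}(\hat u)\qquad\text{for all }[a,b]\subset[0,t_1]. \tag{5.8}$$

If $\|\psi\|<1$ on $[a,b]$, then (5.8) and (2.1) give $V_{[a,b]}(\hat u)=0$. This proves the first assertion. Applied to the components of $[0,t_1]\setminus D$, it also proves the last.

For $0\le a<s$, the same two relations give

$$\|\hat u(s)-\hat u(a)\|\le\int_a^s\psi\cdot d\hat u\le\psi(s)\cdot[\hat u(s)-\hat u(a)]+\max_{[a,s]}\|\psi-\psi(s)\|\;V(\hat u).$$

Letting $a\uparrow s$, we obtain $\|K_s\|\le\psi(s)\cdot K_s$. For $s=0$, use the intervals $[0,b]$ with $b\downarrow0$ in the same way. Since $\|\psi(s)\|\le1$, the equality case of the Cauchy–Schwarz inequality yields (5.6).

*Part (b).* By (3.3), $p$ is orthogonal to $T_0$ and to $\zeta$. The first fact is (5.4), in both of its forms, and the second is the equality in (5.5). The inequality in (5.5) is trivial if $J=0$. Otherwise (5.6) shows that $J=\|J\|\psi(t_1)$ and that $\|\psi\|^2$ attains its maximum at the right endpoint $t_1$. Hence $\dot\psi(t_1)\cdot\psi(t_1)\ge0$, and so $\dot\psi(t_1)\cdot J\ge0$. ∎

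The same $\psi$ serves for every parametric representation. Indeed, differentiating $h_i(\lambda(0,t),t)=0$ shows that a change of representation alters $(\lambda_1',\lambda_2')$ by an element of $T_0$, and this leaves $S$ unchanged.

**6. The fixed terminal time problem:** Only the subspace $S$ has to be changed.

**Theorem 2.** *Under the assumptions of section 2, suppose that $\hat u\not\equiv0$ solves the fixed terminal time problem. Then there is a function $\psi$ with all the properties listed in theorem 1, except possibly (5.5). If the discontinuities of $\hat u$ accumulate at $t_1$, then also*

$$\|\psi(t_1)\|=1,\qquad \frac{d\|\psi\|}{dt}(t_1)=0. \tag{6.1}$$

*Proof.* Replace $S$ by $T_0$. In the proof of lemma 2 we may then take $\alpha=0$, so that only programs in $\mathcal H(t_1)$ are compared with $\hat u$. The proof of theorem 1 used $\zeta$ only to obtain (5.5), and the rest of it is unaffected.

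If discontinuities $s_n$ increase to $t_1$, then $\|\psi(s_n)\|=1$ by (5.6). Hence $\|\psi(t_1)\|=1$, so $\|\psi\|$ is differentiable at $t_1$. Its difference quotients along the $s_n$ vanish, which proves (6.1). ∎

The last argument applies equally to the function $\psi$ of theorem 1. Thus, when the terminal time is variable and the impulses accumulate at $t_1$, a single $\psi$ satisfies both (5.5) and (6.1). In [1], only the second condition is obtained in this case.

**7. An example:** Optimal impulses can accumulate at the terminal time, and (5.5) then carries information that the other conditions do not. Let $G=0$ and $v_0=0$, let $b$ be a unit vector, and put

$$H(t)=\{(x,y):y=f(t)b\},\qquad f(t)=1+(t-2)^2 .$$

Every $u\in\mathcal H(\tau)$ has $u(\tau)=f(\tau)b$, and therefore $V(u)\ge f(\tau)$.

For any $t_1>0$, let $\hat u$ consist of the impulses $2^{-n}f(t_1)b$ at the times $(1-2^{-n})t_1$, for $n=1,2,\dots$. Its cost is $f(t_1)$, so it solves the fixed terminal time problem. Conditions (5.1), (5.4), and (5.6) force $\psi\equiv b$, and this function satisfies all the conclusions of theorem 2, whatever the value of $t_1$.

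With $\lambda(\sigma,t)=(\bar r+\sigma,f(t)b)$, condition (5.5) reduces to $f'(t_1)=0$. It singles out $t_1=2$, the one value for which $\hat u$ solves the variable terminal time problem.
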